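# A Unique Shortest Cycle Basis Is Determined by 5-WL

Claude

*Autonomous unpublished manuscript*

## Abstract

Shortest cycle bases give graph neural networks features that the Weisfeiler–Leman (WL) tests can miss. The CycleNet-PEOI module of Yan et al. encodes such a basis, and its output is canonical when the basis is unique. We ask how much distinguishing power is left under that assumption. We prove that 5-WL decides whether a graph has a unique shortest cycle basis, and that it then determines the basis cycles through every edge up to WL colours. Consequently 5-WL bounds CycleNet-PEOI on all such graphs. The constant is optimal for edge-weighted graphs: 4-WL neither decides uniqueness nor determines the weight of a unique basis. For unweighted graphs with at most $N$ shortest cycle bases, the WL level needed to determine the basis lengths is $\Theta(\log N)$ in the worst case. The upper bounds come from inverting a generating matrix of closed walks and reducing it modulo 2.

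## 1 Introduction

Message passing networks are no stronger than colour refinement [2, 3], and cycles are among the first structures that they fail to see. A common remedy is to compute a family of cycles beforehand and pass it to the network [1, 4, 5]. A shortest cycle basis (SCB) is an attractive family, since it is small, generates all cycles, and needs no bound on the cycle length.

Yan et al. [1] build CycleNet-PEOI on this choice. They assume that the SCB is unique, which makes the encoding canonical. They also show that SCB lengths separate a pair of graphs that 3-WL cannot separate, and a pair that 4-WL cannot. However, the graphs in these separations do not satisfy the assumption. The rook graph contains $K_4$, the triangles of the Shrikhande graph cover every edge twice, and each of the two Cai–Fürer–Immerman graphs has 640 triangles in a cycle space of dimension 281. In all four the triangles are dependent, so there are several SCBs. This raises a question: **how far up the WL hierarchy can a unique SCB reach?**

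One might expect no ceiling. Computing an SCB requires ranks over $\mathbb F_2$, which no fixed WL level can compute [12, 14]. Nor are graphs with a unique SCB structurally simple: the cone over any triangle-free graph is one.

We show that there is a ceiling. We collect all closed walks into one edge-by-edge matrix of power series. When the SCB is unique, its cycles are the leading terms of this matrix modulo 2, and they can be read from the inverse. Multiplication by the matrix needs only five variables.

Our contributions are the following.

- We prove that 5-WL decides uniqueness of the SCB and determines a unique SCB (Theorem 4.2). Hence it bounds CycleNet-PEOI under the module's own assumption (Corollary 4.3).
- We prove that 5 cannot be replaced by 4 for weighted graphs, or by 3 for unweighted graphs (Theorem 4.4).
- We show that $N$ competing bases raise the required level by at most $\log_2N$, and that this order of growth is attained (Theorem 4.5).

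## 2 Related Works

**Cycle features and their limits.** Cycles have been supplied to networks as counts [5], as 2-cells [4], and through bases [1]. Eitan et al. [7] show that higher-order message passing misses homological invariants. Marey and Laclau [6] show that features built from the shortest cycles through an edge add nothing to 1-WL on edge-girth-regular graphs. We know of no earlier WL upper bound for SCB features on general graphs with a unique SCB.

**Shortest cycle bases.** Horton [8] computes an SCB in polynomial time. Vismara [9] counts the cycles that belong to some SCB, which also gives a polynomial-time test for uniqueness. Ruth and Cameron [10] study how different SCBs are related. These algorithms use Gaussian elimination on ordered data, so they give no WL bound.

**Linear algebra in counting logic.** The closest earlier result is due to Blass, Gurevich and Shelah [13]: nonsingularity of square matrices over a finite field is definable in fixed-point logic with counting. Rank and solvability are not [12, 14]. The matrix of all cycles is rectangular and exponentially large, and our proof uses uniqueness to reduce it to the square case. Reading a unique optimum from the lowest-order term of a determinant is the idea of Mulmuley, Vazirani and Vazirani [15]. Our closed-walk matrix is a formal version of the second moment of the homology class under the Markov loop measure [16, 17]. Our lower bounds use the twisting construction of Cai, Fürer and Immerman [11] and its cops-and-robber analysis [21].

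## 3 Preliminaries

All graphs are finite, simple and connected. Each edge has a positive integer weight $w(e)$, and a graph is *unweighted* if all weights are 1. Nodes and edges may carry features. We write $n=|V|$, $m=|E|$ and $g=m-n+1$.

**Weisfeiler–Leman tests.** We number the tests as in [1]. Thus $k$-WL corresponds to counting logic with $k$ variables, and to the folklore test of dimension $k-1$. Weights count as edge colours. We write $G\equiv_kH$ if $k$-WL does not distinguish $G$ from $H$.

For $k\ge2$, this holds exactly when Duplicator wins the bijective $k$-pebble game [11, 18, 19]. In each round Spoiler lifts one of $k$ pairs of pebbles, Duplicator names a bijection $h:V(G)\to V(H)$, and Spoiler places the pair on some $v$ and $h(v)$. Duplicator wins if the pebbles always define a partial isomorphism. Two tuples of at most five vertices have the same *type* if Duplicator wins the 5-pebble game starting with these tuples pebbled.

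**Cycle spaces.** Orient the edges arbitrarily, and let $B$ be the incidence matrix. An *arc* is an edge with either direction. We evaluate edge vectors on arcs, changing the sign when the arc is reversed. A closed walk $W$ has a starting vertex, a direction, a length $|W|$, a weight $w(W)$, and a signed vector $x_W\in\mathbb Z^E$ of net edge traversals. For a cycle $C$, the vector $x_C$ comes from one traversal of $C$.

The fundamental cycles of a spanning tree form an $m\times g$ matrix $X_0$ whose columns are a basis of the lattice $\mathcal Z=\ker B\cap\mathbb Z^E$. The determinant of $X_0^TX_0$ is the number $\kappa$ of spanning trees [20]. A bar denotes reduction modulo 2. The *cycle space* is $\overline{\mathcal Z}\subseteq\mathbb F_2^E$, and $Z_{\le\ell}$ is its subspace spanned by cycles of weight at most $\ell$.

**Shortest cycle basis.** An SCB is a basis of the cycle space that consists of cycles and has minimum total weight. We use four standard facts. The first three follow from basis exchange.

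- **(F1)** A member of an SCB is not a sum of strictly lighter cycles.
- **(F2)** If a member $C_i$ of an SCB occurs in the expansion of a different cycle $C$, then $w(C_i)\le w(C)$. If equality holds, exchanging them gives a second SCB. If equality never holds, the SCB is unique.
- **(F3)** The SCBs are the outputs of the greedy algorithm. Each has $\dim Z_{\le\ell}$ members of weight at most $\ell$.
- **(F4)** Unless $W$ traverses a cycle exactly once, $\bar x_W$ is a sum of cycles strictly lighter than $W$.

For (F4), split the edges that $W$ uses an odd number of times into cycles.

**CycleNet-PEOI.** Let $Y\in\{0,1\}^{m\times g}$ be the edge–cycle incidence matrix of an SCB. The module of [1] gives edge $i$ the feature

$$\rho_3\Big(\sum_{k}\rho_2\Big(Y_{ik},\ \sum_{j\ne i}\rho_1(Y_{ik},Y_{jk})\Big)\Big),\tag{1}$$

where $\rho_1,\rho_2,\rho_3$ are learned functions. A message passing network then uses these edge features, and a readout is applied to the multiset of node states.

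## 4 Recovering the Basis from Closed Walks

We first describe an operator that recovers a unique SCB, and then state its consequences for expressive power. The proofs are in the appendix.

### 4.1 The closed-walk matrix

Let $t$ be an indeterminate. Summing over all closed walks of positive length, define

$$M=\sum_W\frac{t^{w(W)}}{2|W|}\,x_Wx_W^T,\tag{2}$$

and let $M^{(\ell)}$ be the coefficient of $t^\ell$. We can write $M=X_0S_0X_0^T$, and Appendix A shows that $S_0$ has entries in $\mathbb Z[[t]]$. Call the graph *nondegenerate* if $\det S_0\not\equiv0\pmod2$.

The characteristic polynomial of $M$ is $\lambda^{m-g}\chi(\lambda)$, where

$$\chi(\lambda)=\det(\lambda I-S_0X_0^TX_0),\qquad\chi(0)=(-1)^g\kappa\det S_0.\tag{3}$$

For a nondegenerate graph, put

$$\varphi(\lambda)=\frac{\chi(0)-\chi(\lambda)}{\chi(0)\,\lambda},\qquad\Psi_\ell=t^\ell M^{(\ell)}\varphi(M).$$

By the Cayley–Hamilton theorem, $\varphi(M)$ inverts $M$ on the column space of $X_0$.

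Let $\mathcal R\subset\mathbb Q((t))$ be the ring of fractions $f/h$ with $f,h\in\mathbb Z[[t]]$ and $\bar h\ne0$. Reduction modulo 2 maps $\mathcal R$ to $\mathbb F_2((t))$. For $r\in\mathcal R$, let $[r]\in\mathbb F_2$ be the coefficient of $t^0$ in $\bar r$. We apply this map to vectors entrywise.

**Proposition 4.1.**

1. *If $G$ is nondegenerate and $z\in\mathcal Z$, then $\Psi_\ell z\in\mathcal R^E$, and $\pi_\ell(z):=[\Psi_\ell z]$ lies in $Z_{\le\ell}$.*
2. *If $G$ has a unique SCB, then $G$ is nondegenerate, and $\pi_\ell(z)$ is the sum of the basis cycles of weight $\ell$ that occur in the expansion of $\bar z$.*

Thus a unique SCB can be recovered without choosing a pivot or ordering the cycles.

### 4.2 Theoretical analysis

**Unique bases.** Suppose the SCB is unique. Traverse each basis cycle through an arc $e$, starting with $e$, and record the sequence of types of its arcs. The multiset of these sequences is the *profile* of $e$.

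**Theorem 4.2.** *Let $G$ have a unique SCB, and let $G\equiv_5H$. Then $H$ has a unique SCB, and arcs of the same type have the same profile. In particular, the two bases have the same multiset of cycle weights and the same multiset of cycle lengths.*

**Corollary 4.3.** *Under the same hypotheses, CycleNet-PEOI gives equal outputs on $G$ and $H$ for all choices of its parameters. Colour refinement also fails to distinguish the incidence graphs of the two cell complexes obtained by filling the basis cycles.*

**Optimality of the constant.** The lower bounds already hold for the total weight of the basis.

**Theorem 4.4.** *In each of the following cases there are graphs $G$ and $H$ such that $G$ has a unique SCB, $H$ does not, and their SCBs have different total weights.*

1. *$G$ and $H$ are weighted, and $G\equiv_4H$.*
2. *$G$ and $H$ are unweighted, have 97 vertices, and $G\equiv_3H$.*

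So 5 is exactly the least WL level that decides uniqueness of the SCB in weighted graphs.

**Graphs with several bases.** The ceiling rises only slowly with the number of SCBs.

**Theorem 4.5.** *The following statements hold for unweighted graphs.*

1. *Let $G$ have $N$ SCBs, and let $G\equiv_kH$ with $k=5+\lfloor\log_2N\rfloor$. Then $G$ and $H$ have the same SCB lengths. Moreover, an SCB can be chosen in each so that CycleNet-PEOI gives equal outputs.*
2. *There is a constant $c$ such that, for every $k\ge2$, some graphs $G\equiv_kH$ have different SCB lengths and at most $2^{ck}$ SCBs each.*

In particular, if SCB lengths separate two unweighted graphs that $k$-WL does not, with $k\ge5$, then each graph has at least $2^{k-4}$ SCBs. Part 2 adapts the known systems of equations from [11, 12]. Its role is to show that the logarithm is needed.

## 5 Conclusion

The assumption that makes an SCB encoding canonical also places it below 5-WL. To get beyond $k$-WL with SCB lengths, one needs graphs in which exponentially many bases are tied.

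**Limitations.** For unweighted graphs, the optimal constant in Theorem 4.2 is 4 or 5, and we have not decided which. In Theorem 4.4 only one graph of each pair has a unique SCB, so a smaller constant might suffice if both are promised to have one. Corollary 4.3 concerns the architecture (1), and not arbitrary functions of the incidence matrix.

## References

[1] Z. Yan, T. Ma, L. Gao, Z. Tang, C. Chen, Y. Wang. Cycle invariant positional encoding for graph representation learning. LoG, 2023. arXiv:2311.14333.

[2] K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? ICLR, 2019.

[3] C. Morris et al. Weisfeiler and Leman go neural: higher-order graph neural networks. AAAI, 2019.

[4] C. Bodnar et al. Weisfeiler and Lehman go cellular: CW networks. NeurIPS, 2021.

[5] G. Bouritsas, F. Frasca, S. Zafeiriou, M. Bronstein. Improving graph neural network expressivity via subgraph isomorphism counting. IEEE TPAMI, 2023.

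[6] L. Marey, C. Laclau. Edge-girth as a structural edge feature for graph neural networks. arXiv:2609.01441.

[7] Y. Eitan et al. Topological blindspots: understanding and extending topological deep learning through the lens of expressivity. ICLR, 2025.

[8] J. D. Horton. A polynomial-time algorithm to find the shortest cycle basis of a graph. SIAM J. Comput., 1987.

[9] P. Vismara. Union of all the minimum cycle bases of a graph. Electron. J. Combin., 1997.

[10] P. E. Ruth, M. Cameron. Theory and algorithms for clusters of cycles in graphs for material networks. arXiv:2511.09732.

[11] J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. Combinatorica, 1992.

[12] A. Atserias, A. Bulatov, A. Dawar. Affine systems of equations and counting infinitary logic. Theoret. Comput. Sci., 2009.

[13] A. Blass, Y. Gurevich, S. Shelah. On polynomial time computation over unordered structures. J. Symbolic Logic, 2002.

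[14] A. Dawar, M. Grohe, B. Holm, B. Laubner. Logics with rank operators. LICS, 2009.

[15] K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. Combinatorica, 1987.

[16] Y. Le Jan. *Markov Paths, Loops and Fields.* Springer, 2011.

[17] F. Camia, Y. Le Jan, T. R. Reddy. Limit theorems for loop soup random variables. arXiv:2002.00347.

[18] L. Hella. Logical hierarchies in PTIME. Inform. and Comput., 1996.

[19] M. Grohe. The logic of graph neural networks. LICS, 2021.

[20] R. Bacher, P. de la Harpe, T. Nagnibeda. The lattice of integral flows and the lattice of integral cuts on a finite graph. Bull. Soc. Math. France, 1997.

[21] A. Dawar, D. Richerby. The power of counting logics on restricted classes of finite structures. CSL, 2007.

[22] B. Bollobás. The isoperimetric number of random regular graphs. European J. Combin., 1988.

# Appendix

## A Proof of Proposition 4.1

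**The matrix is integral.** The dihedral group of order $2j$ acts on closed walks of length $j$ by changing the start and the direction. Let $W$ lie in an orbit $o$. If a reversal fixes $W$, then $x_W=0$ and we discard the orbit. Otherwise the stabilizer is cyclic, of order $c_o$, and $W$ is the $c_o$-fold repetition of a closed walk $W_0$.

Put $z_o=x_{W_0}$ and $w_o=w(W)$. The orbit has $2|W|/c_o$ members and $x_W=c_oz_o$, so

$$M=\sum_oc_o\,t^{w_o}z_oz_o^T.\tag{4}$$

Each cycle $C$ contributes one term $t^{w(C)}x_Cx_C^T$. In every other term, $\bar z_o$ is a sum of cycles of weight less than $w_o$. This follows from (F4), or from $c_o\ge2$.

Let the columns of an integer matrix $X$ be a rational basis of $\ker B$, and write $z_o=Xa_o$. Then $M=XSX^T$ with $S=\sum_oc_ot^{w_o}a_oa_o^T$. For $X=X_0$ the vectors $a_o$ are integral, so $S_0$ has entries in $\mathbb Z[[t]]$.

**Part 1.** If $G$ is nondegenerate, then $M\varphi(M)X=X$, which gives $X^T\varphi(M)X=S^{-1}$. Therefore

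$$\Psi_\ell Xa=t^\ell XS^{(\ell)}S^{-1}a=\sum_{o:\,w_o=\ell}\big(t^\ell c_o\,a_o^TS^{-1}a\big)\,z_o,\tag{5}$$

where $S^{(\ell)}$ is the coefficient of $t^\ell$ in $S$. Take $X=X_0$ and $a\in\mathbb Z^g$. The entries of $S_0^{-1}$ lie in $\mathcal R$, so the coefficients in (5) do too. Each $\bar z_o$ in this finite sum lies in $Z_{\le\ell}$, and hence so does $\pi_\ell(X_0a)$.

**Part 2.** Let $C_1,\dots,C_g$ be the unique SCB, with weights $w_1,\dots,w_g$. Let $X$ have columns $x_{C_i}$. Then $X=X_0U$ for an integer matrix $U$ of odd determinant. Every $z\in\mathcal Z$ is therefore $Xa$ for a vector $a$ with odd denominators, and $\bar a$ is the expansion of $\bar z$ in the SCB.

Consider a term $o$ of (4) other than the term of $C_i$. If the $i$-th entry of $\bar a_o$ is 1, then $w_o>w_i$. For the term of a cycle, this is (F2) with uniqueness. For any other term, $C_i$ occurs in the expansion of a cycle of weight less than $w_o$, and (F2) applies to that cycle.

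It follows that column $i$ of $\bar S$ is $t^{w_i}$ times the $i$-th unit vector, plus terms of higher order. In other words,

$$\bar S=(I+tP)D,\qquad D=\operatorname{diag}(t^{w_1},\dots,t^{w_g}),$$

with $P$ over $\mathbb F_2[[t]]$. Since $S_0=USU^T$, the graph is nondegenerate.

Column $i$ of $t^\ell\bar S^{(\ell)}D^{-1}$ is zero if $w_i>\ell$, is the $i$-th unit vector if $w_i=\ell$, and is divisible by $t$ if $w_i<\ell$. Hence

$$t^\ell\bar S^{(\ell)}\bar S^{-1}=t^\ell\bar S^{(\ell)}D^{-1}(I+tP)^{-1}$$

is a power series whose constant term is the projection onto the coordinates with $w_i=\ell$. Equation (5) now gives the claim. ∎

## B Proofs of Theorem 4.2 and Corollary 4.3

Assume that $G$ has a unique SCB and that $G\equiv_5H$. Call a function on tuples of vertices of both graphs *invariant* if it depends only on the type. For the empty tuple, this means that it has the same value on $G$ and $H$. The pebble game gives two rules for tuples of at most five vertices.

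- Any function of equalities, adjacencies, weights, features and invariant functions of subtuples is invariant.
- If $f(\bar u,y)$ is invariant, then the multiset of its values over all vertices $y$ is an invariant function of $\bar u$.

We regard an edge-by-edge matrix $K$ as a function $K(e,f)$ of two arcs, antisymmetric in each. We extend it by zero to all 4-tuples of vertices.

**Multiplication by $M$ needs five variables.** Let $R(p,q)$ be the sum of $t^{w(W)}$ over all walks $W$ from $p$ to $q$, including the empty walk when $p=q$. This function is symmetric. It is invariant by induction on the length of the walks.

Let $e=(u,v)$ and $f=(u',v')$ be arcs. Rotating and reversing walks in (2) shows that $M(e,f)$ is the sum of $t^{w(W)}x_W(f)$ over the closed walks whose first step is $e$. Separating the first step from later traversals of $f$ gives

$$M(e,f)=t^{w(e)}R(u,v)I(e,f)+t^{w(e)+w(f)}\big(R(v,u')R(v',u)-R(v,v')R(u',u)\big).$$

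For any $K$, antisymmetry then yields

$$(KM)(e,f)=t^{w(f)}R(u',v')K(e,f)+t^{w(f)}\sum_pR(v',p)\sum_{q\sim p}K(e,(p,q))\,t^{w(pq)}R(q,u').$$

The inner sum involves the five variables $u,v,p,q,u'$. The outer sum involves $u,v,p,u',v'$. Thus $KM$ is invariant whenever $K$ is.

**The operators $\Psi_\ell$ are invariant.** Starting from $K=I$, we find that all powers of $M$ are invariant. Their traces agree in $G$ and $H$, so the two graphs have the same polynomial $\chi$. The same argument for powers of the graph Laplacian, with the matrix-tree theorem, shows that they have the same $\kappa$.

By (3), they have the same $\det S_0$. So $H$ is nondegenerate, and $\varphi$ is the same in both graphs. The coefficient $M^{(\ell)}$ is invariant, and hence so are $M^{(\ell)}M^j$ and $\Psi_\ell$.

**Reading values along a walk.** Let $\omega$ be an invariant function on 4-tuples, and fix $j\ge1$. Consider the multiset of sequences

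$$\big(\omega(u,v,y_0,y_1),\dots,\omega(u,v,y_{j-1},y_j)\big)$$

over all walks $p=y_0,\dots,y_j=q$. This multiset is an invariant function of $(u,v,p,q)$. The induction step collects over $y_{j-1}$ and involves only $u,v,p,y_{j-1},q$.

Let $\omega(e,f)$ list the type and weight of $f$, the entry $I(e,f)$, and all entries $\Psi_\ell(e,f)$. Summing along a closed walk $W$ gives $w(W)$, $x_W(e)$ and $(\Psi_\ell x_W)(e)$. Therefore, for each $j$, the pairs $(e,W)$ with $|W|=j$ give the same multiset of records

$$\big(w(W),\ x_W(e),\ (\pi_\ell(x_W)(e))_{\ell\ge1}\big)$$

in $G$ and in $H$.

**The graph $H$ has a unique SCB.** Call $(e,W)$ *accepted* if $\pi_{w(W)}(x_W)(e)=1$. By Proposition 4.1, (F2) and (F4), a pair in $G$ is accepted exactly when $W$ traverses a basis cycle once and $e$ is an arc of that cycle, in either direction. So $G$ has three properties.

- (a) Every closed walk satisfies $\bar x_W=\sum_{\ell\le w(W)}\pi_\ell(x_W)$.
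- (b) If $(e,W)$ is accepted, then $\bar x_W(e)=1$.
- (c) The sum of $1/(4|W|^2)$ over accepted pairs with $|W|\le n$ equals $g$.

For (c), a cycle $C$ has $2|C|$ traversals and $2|C|$ arcs. All three properties are statements about the records, so they also hold in $H$.

Let $\mathcal D$ be the set of cycles $C$ of $H$ with $\pi_{w(C)}(x_C)\ne0$. This vector lies in the cycle space, and by (b) it is supported on $C$. It therefore equals $\bar x_C$. Each member of $\mathcal D$ thus contributes 1 to the sum in (c), so $|\mathcal D|\le g$.

If $C\notin\mathcal D$, then (a) and part 1 of Proposition 4.1 express $C$ as a sum of strictly lighter cycles. By (F1), it belongs to no SCB. Every SCB of $H$ therefore equals $\mathcal D$.

**Profiles.** The description of accepted pairs now holds in both graphs. The profile of $e$ is the multiset of type sequences of the closed walks $W$ that start with $e$ and have $(e,W)$ accepted. Both conditions can be read from the sequence of values of $\omega$, so the profile is invariant. Counting over all arcs, and dividing by twice the cycle length, gives the claims about weights and lengths. ∎

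**The corollary.** The inner sum in (1) depends only on $m$, on $Y_{ik}$ and on the length of the $k$-th cycle. The feature of an edge therefore depends only on $m$, the lengths of all basis cycles, and the lengths of those through the edge. It is invariant by Theorem 4.2. Message passing preserves invariance, so the readouts agree.

For the incidence graphs, use induction on the refinement round. The colour of a vertex or edge is a function of its type, and the colour of a cycle is a function of the multiset of types of its edges. The only update that needs more than the two rules is that of an edge from its incident cycles, and the profile determines it. The profiles also determine the number of cycles of each colour. ∎

## C Two Tools for the Lower Bounds

**Templates.** Fix a connected oriented *base graph* $F$, a vertex $v_0$ of $F$, and a prime field $\mathbb F$. A *template* has finitely many *classes* $K$, each with a *scope* $E_K\subseteq E(F)$. Some pairs of distinct classes are *joined*. A joined pair $KK'$ has a weight and an *offset* in $\mathbb F^{E_K\cap E_{K'}}$. Offsets are zero unless stated otherwise. A class *covers* a base vertex if its scope contains all edges at that vertex.

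For $\epsilon\in\{0,1\}$, define a graph $Y_\epsilon$. Its vertices are the pairs $(K,\alpha)$ with $\alpha\in\mathbb F^{E_K}$ that satisfy the following *outflow conditions*: at every covered vertex, the net outflow of $\alpha$ is $\epsilon$ if the vertex is $v_0$, and is 0 otherwise. If $KK'$ is joined, then $(K,\alpha)$ and $(K',\alpha')$ are adjacent when $\alpha'-\alpha$ equals the offset on the common scope.

For a list $\mathcal K$ of classes, let $F-\mathcal K$ be $F$ with all their scopes deleted.

**Lemma C.1.** *Let $k\ge2$, and let some class have empty scope. Suppose that each list $\mathcal K$ of $k-1$ classes is assigned a component $\beta(\mathcal K)$ of $F-\mathcal K$ with at least two vertices. Suppose also that, for every list of $k$ classes, the $k$ components obtained by dropping one class have a common vertex. Then $Y_0\equiv_kY_1$.*

*Proof.* Let $s\in\mathbb F^{E(F)}$ be a unit flow from $v_0$ to a vertex $v$. Adding $s$ to all assignments preserves adjacency. It maps each class that does not cover $v$ bijectively from $Y_0$ to $Y_1$.

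Duplicator maintains such a flow, with all pebbled pairs related by adding $s$, and with $v$ a common vertex for the list of pebbled classes. No pebbled class covers $v$, since $v$ is not isolated in any of the $k$ components. We may start with all pebbles on the single vertex of the class with empty scope.

Suppose a pair is lifted, leaving the list $\mathcal K$. Then $v\in\beta(\mathcal K)$. For each class $K$, choose a common vertex $v_K$ for the list $(\mathcal K,K)$. Add to $s$ a unit flow along a path from $v$ to $v_K$ in $\beta(\mathcal K)$, obtaining $s_K$. This changes nothing on the scopes of $\mathcal K$. Duplicator maps each class $K$ by adding $s_K$. Wherever Spoiler places the pair, the corresponding flow restores the invariant. ∎

**Shadows.** Let the edges of a graph $Y$ be divided into *rungs* and oriented *rails*. Assume that each triangle has at most one rail, or has exactly two and both point to their common end.

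Form $\widehat Y$ by adding an apex $r$ and a shadow $u^*$ of each vertex $u$. Add the edges $ru^*$ and $u^*u$, and for each rail $u\to v$ add $u^*v^*$ and $u^*v$. A *labeling* assigns elements of $\mathbb F_2$ to the rungs and 0 to all other edges. It is *closed* if it sums to zero on each triangle of $Y$.

**Lemma C.2.** *Cycles of length at most five span the cycle space of $\widehat Y$. The codimension of the span of its triangles is the dimension of the space of closed labelings. If this dimension is zero and $Y$ has as many triangles as rungs, then the triangles of $\widehat Y$ form a cycle basis.*

*Proof.* The edges $ru^*$ and $u^*u$ form a spanning tree. Its fundamental cycles have length at most five, and there is one per rung and three per rail.

Each rail $u\to v$ gives three new triangles: $ru^*v^*$, $u^*v^*v$ and $u^*uv$. Any other new triangle would require a triangle of $Y$ with three rails, or with two rails leaving a common end. So there are no others.

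Linear functionals on the cycle space correspond to edge functions that vanish on the spanning tree. Such a function sums to zero on the new triangles exactly when it is a labeling. This gives the codimension, and counting gives the last claim. ∎

In our templates, each joined pair consists entirely of rungs or entirely of equally oriented rails. Then $\widehat Y_\epsilon$ also comes from a template. Shadow classes copy the scopes and offsets of their originals, and the apex has empty scope.

## D Proof of Theorem 4.4

### D.1 Weighted graphs and 4-WL

The triangles will form a cycle basis in both graphs. The value of $\epsilon$ will decide whether a light 4-cycle can replace a slightly heavier triangle.

**The base graph.** Work over $\mathbb F_2$, with $F=C_8\,\square\,K_3$. Call its eight triangles *stations*, in the cyclic order $1,2,3,4,4',3',2',1'$. Call the three copies of $C_8$ the *strands* $a,b,c$.

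Stations $1,\dots,4$ form the left side. Let $J_i$ be the edge set of station $i$. Let $a_{i-1},a_i$ be the edges of strand $a$ at station $i$, so that $a_0$ leads to station $1'$ and $a_4$ leads to station $4'$. Define $b_i,c_i$ in the same way. The right side is the mirror image, written with primes. Let $v_0$ be the vertex of station 1 on strand $a$.

**Two strips.** For $0\le i\le4$, define an upper class $U_i$ and a lower class $L_i$.

- The scope of $U_i$ consists of $a_i$ and those of $J_1,J_2$ whose index exceeds $i$.
- The scope of $L_i$ consists of $b_i,c_i$ and those of $J_3,J_4$ whose index exceeds $i$.

For $1\le i\le4$, the scope of $\tilde U_i$ is the union of $J_i$ and the scopes of $U_{i-1},U_i$. Define $\tilde L_i$ likewise. These are the only classes of the strip that cover vertices of station $i$. In the sequence

$$U_0,L_0,\tilde U_1,\tilde L_1,U_1,L_1,\ \dots,\ \tilde U_4,\tilde L_4,U_4,L_4,$$

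join consecutive classes by rungs, and classes at distance two by rails. Do the same on the right, with $U_4'=U_4$ and $L_4'=L_4$. Finally join $U_0U_0'$ and $L_0L_0'$ by rails, which we call *light*.

Each rung outside $U_4L_4$ lies in exactly one triangle with the next class of its sequence. Indeed, the values on the next scope are copied from the ends of the rung, or are forced by outflow conditions. Following these triangles leads to a rung of $U_4L_4$, which specifies values $(a_4,b_4,c_4)$. Call $a_4+b_4+c_4$ the *parity* of the original rung.

Adding the outflow conditions at each station shows that a rung at $U_0$ or $L_0$ has parity $a_0+b_0+c_0+\epsilon$. A rung at $U_0'$ or $L_0'$ has parity $a_0+b_0+c_0$.

**A summing gadget.** Write $a,b,c$ for $a_4,b_4,c_4$, and fix $\gamma\in\mathbb F_2^3$. The gadget has input classes $U,L$ and output classes $U^+,L^+$, where the upper classes have scope $\{a\}$ and the lower ones have scope $\{b,c\}$. It has five more classes $K_{ab},K_{ac},K_c,K_{bc},K_a$, with the indicated scopes. Join by rungs all pairs displayed here:

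$$UL\to K_{ab}L,\qquad K_{ac}L\to U^+L\to U^+L^+,$$

$$K_{ab}K_{ac}\to K_{ab}K_c\to K_{ab}K_{bc}\to K_aK_{bc}\to U^+K_{bc}\to U^+L^+.$$

Each arrow replaces one class by another. Join these two classes by rails. The offsets on $K_aU^+$ and $K_{bc}L^+$ are the restrictions of $\gamma$.

The joined pairs form exactly nine triangles: one for each arrow, and $K_{ab}LK_{ac}$. The rungs of each pair are indexed by $\xi\in\mathbb F_2^3$. Each arrow gives eight triangles that equate the labels on its two sides, shifted by the offset. The triple $K_{ab}LK_{ac}$ gives eight triangles that express the labels on $K_{ab}L$ as sums of labels on $K_{ac}L$ and $K_{ab}K_{ac}$. Thus a labeling $y$ that is closed on the gadget is determined by its output labels, and

$$y_{UL}(\xi)=y_{U^+L^+}(\xi)+y_{U^+L^+}(\xi+\gamma).\tag{6}$$

Attach one gadget to $U_4,L_4$, with $\gamma=(1,1,0)$. Attach a second to its output, with $\gamma=(1,0,1)$. Join the final two classes to a class $\{o\}$ of empty scope, by rails pointing to $o$. This creates eight *terminal* triangles $\tau_\eta$, indexed by $\eta\in\mathbb F_2^3$. Orient the other rails arbitrarily, one joined pair at a time. Put $G=\widehat Y_0$ and $H=\widehat Y_1$.

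**The triangles form a basis.** We have assigned to each rung one triangle, which expresses its label through later rungs or is terminal. This assignment is a bijection from rungs to triangles, and the only closed labeling is zero. By Lemma C.2, the triangles form a cycle basis of both graphs.

The coefficient of $\tau_\eta$ in the expansion of a cycle is the sum along that cycle of one labeling: the labeling that sums to 1 on $\tau_\eta$ and to 0 on all other triangles. The two vectors $\gamma$ span the even vectors of $\mathbb F_2^3$. By (6), this labeling is 1 on a rung of a strip exactly when the parity of the rung is $\eta_1+\eta_2+\eta_3$.

**The weights.** Give weight 19 to the light rails and weight 30 to the rails at $o$. Give weight 21 to all other edges, including all edges added in the shadow construction.

Terminal triangles weigh 81, and other triangles weigh at most 72. Every cycle that is not a triangle weighs at least 76. If it weighs at most 81, it is a 4-cycle with at least two light rails. There are three possibilities.

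- **Two light rails are adjacent.** Their other ends lie in one class and agree on $a_0$, or on $b_0,c_0$. The two remaining edges are either both rungs of equal parity, or both not rungs. No terminal triangle occurs in the expansion.
- **Two opposite light rails belong to the same joined pair.** Then all four edges are rails, and no terminal triangle occurs.
- **The cycle passes through $U_0,L_0,L_0',U_0'$.** Such cycles exist and weigh 80. The parities of their two rungs differ by $\epsilon$. The expansion contains no terminal triangle if $\epsilon=0$, and all eight if $\epsilon=1$.

In $G$, every cycle other than a triangle is therefore a sum of strictly lighter triangles. By (F1), the triangles are the unique SCB.

In $H$, the greedy algorithm takes all nonterminal triangles, then one cycle of weight 80, and then any seven terminal triangles. Its SCB is not unique. The two graphs have equally many triangles of each weight, so the SCB of $H$ is lighter by 1.

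**4-WL cannot distinguish the graphs.** We verify Lemma C.1, counting shadows with their originals. Divide the classes of the strips, except $U_4,L_4$, into four *arms*: upper left, lower left, upper right and lower right. All remaining classes are *central*. A central scope is a proper subset of $\{a_4,b_4,c_4\}$.

The *spine* of an arm is the four-vertex path on its side along strand $a$ for an upper arm, or strand $b$ for a lower arm. An arm is *free* if it contains no class of the given list. The spine of a free arm survives in $F-\mathcal K$.

An upper class uses no edge of strands $b,c$, and it misses one of stations $3,4$ on its side. A lower class uses no edge of strand $a$, and it misses one of stations $1,2$. If a class misses a station, all its strand edges lie in one direction from that station. Going in the other direction gives an *escape route*: the station and three strands leading from it to the opposite side, all outside the scope of the class.

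For a list $\mathcal K$ of three classes, we claim that all free spines lie in one component of $F-\mathcal K$. Two free arms on the same side are connected through a station. Two free upper arms are connected by $a_0$, and two free lower arms by $b_0$.

By symmetry, it remains to connect free upper left and lower right arms when neither of the other arms is free. Suppose first that $\mathcal K$ has no central class. One side then has a single listed class, and its escape route connects the two spines, along $b$ from the left or along $a$ from the right.

Otherwise each side has one listed class, and the central class misses one of $a_4,b_4,c_4$. If it misses $a_4$, use the right escape route along $a$. If it misses $b_4$, use the left escape route along $b$. If it misses $c_4$, use the left escape route along $c$, and continue on $c$ to the station of the right escape route. This proves the claim. Let $\beta(\mathcal K)$ be this component.

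Now take a list of four classes. If some arm is free, any vertex of its spine is a common vertex. Otherwise there is one class in each arm and no central class. We need a vertex that is connected to the spine of each arm once that arm's class is dropped.

If neither $\tilde U_4$ nor $\tilde U_4'$ is listed, the upper classes miss $a_4$, $J_4$ and $J_4'$. The vertex of station 4 on strand $a$ then works, using these edges.

Otherwise, by symmetry, $\tilde U_4$ is listed. Its scope is $\{a_3,a_4\}\cup J_4$. Choose a station $i\in\{1,2\}$ missed by the lower left class. It is missed by all four classes and meets both left spines. When the upper right class is dropped, it reaches that spine along $a$ through $a_0$. When the lower right class is dropped, it reaches that spine along the escape route on $b$. Any vertex of this station works.

Lemma C.1 gives $G\equiv_4H$. ∎

### D.2 Unweighted graphs and 3-WL

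Work over $\mathbb F_3$, with $F=K_4$ and $v_0=4$. Name the edges

$$a:4\to1,\quad a_1:1\to2,\quad a_2:2\to3,\quad a_3:3\to4,\quad b:3\to1,\quad c:4\to2.$$

Let $P_i$ have as scope the three edges at vertex $i$. Let $Q$ have scope $\{b,c\}$, and let $Q_b$ have scope $\{b\}$. Join by rungs the four pairs $QP_i$, and also $P_1P_4$ and $Q_bP_4$. Join by rails $P_1P_2$, $P_2P_3$, $P_3P_4$, $Q_bQ$ and $Q_bP_1$. On the last pair, require the value of $b$ in $P_1$ to exceed its value in $Q_b$ by 1.

The offset rules out triangles on $Q_b,Q,P_1$. The triangles lie on the four triples $QP_iP_{i+1}$, with indices modulo 4, and on $Q_bQP_4$ and $Q_bP_1P_4$. Each has at most one rail. Each of these six triples has 27 triangles, and each of the six rung pairs has 27 rungs. The graph $Y_\epsilon$ has 48 vertices, so $\widehat Y_\epsilon$ has 97.

Let $y(a,b,c)$ be the labels of a closed labeling on $QP_4$. The outflow conditions along $P_1,P_2,P_3,P_4$ successively replace $a$ by $a+b$, $a+b+c$, $a+c$ and $a+\epsilon$. So the labels on $QP_1$ are $y(a+\epsilon,b,c)$. The triangles through $Q_b$ make the labels on $P_1P_4$ equal to $y(a,b-1,c)$. All labels are now determined, and the triangles on $QP_1P_4$ require

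$$y(a,b,c)+y(a+\epsilon,b,c)+y(a,b-1,c)=0\quad\text{in }\mathbb F_2.$$

For $\epsilon=0$, this forces $y=0$. By Lemma C.2, the triangles of $G=\widehat Y_0$ form a basis, which is then the unique SCB.

For $\epsilon=1$, the indicator of $a+b\ne0$ is a nonzero solution. The $g$ triangles of $H=\widehat Y_1$ therefore do not span, and so they are dependent. By (F3), the SCB of $H$ is not unique and contains a longer cycle.

Finally, take any two classes. The base vertices that neither covers lie in one component of $F-\mathcal K$, and there are at least two of them. If two vertices are covered, the edge between the other two survives. Otherwise the cycle $1234$, with at most one vertex removed, survives. Any three classes leave some vertex uncovered, so Lemma C.1 gives $G\equiv_3H$. ∎

## E Proof of Theorem 4.5

**The upper bound.** We isolate one basis by perturbing the weights. Start with $w_0\equiv1$, and let $\mathcal F_j$ be the set of SCBs of $G$ under $w_j$. We maintain $\mathcal F_j\subseteq\mathcal F_0$.

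Suppose $|\mathcal F_j|\ge2$. By (F2), two of its members differ by exchanging one cycle for another. Both cycles are chordless, by (F1) applied to $w_0$. Hence some vertex $v_j$ lies on exactly one of them.

Let $\nu(\mathcal B)$ be the number of cycles of a basis $\mathcal B$ through $v_j$. This function is not constant on $\mathcal F_j$. Choose a sign $\sigma_j$ so that the minimizers of $\sigma_j\nu$ make up at most half of $\mathcal F_j$. Define

$$w_{j+1}(e)=(2g+1)\,w_j(e)+\sigma_j\mathbf 1_{v_j\in e}.$$

These weights are positive. The new weight of a basis is $(2g+1)w_j(\mathcal B)+2\sigma_j\nu(\mathcal B)$, and $0\le\nu\le g$. So $\mathcal F_{j+1}$ is exactly the set of those minimizers. After $s\le\lfloor\log_2N\rfloor$ steps, the SCB is unique.

Let Spoiler place $s$ pebbles on $v_0,\dots,v_{s-1}$. Use Duplicator's answers, with the same signs, to define weights $w'_s$ on $H$. Playing with five further pebbles shows that $(G,w_s)\equiv_5(H,w_s')$.

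By Theorem 4.2, both weighted graphs have a unique SCB, with the same cycle lengths. Each perturbation only breaks ties, in $H$ as well as in $G$, so these bases are SCBs of the unweighted graphs. Corollary 4.3 gives the claim about outputs.

**The lower bound.** There is a constant $h>0$ such that, for every large even order, some cubic graph of that order has at least $h|S|$ edges leaving each set $S$ of at most half its vertices [22]. Choose such a base graph $F$ with $12k/h<|V(F)|=O(k)$.

Deleting at most $3k$ edges leaves a component with more than half the vertices. Otherwise some union of components would contain between a quarter and a half of the vertices, contradicting expansion. These large components satisfy Lemma C.1 for every template whose scopes have size at most three.

Work over $\mathbb F_2$. For each base edge $e$, take classes $P_e,Q_e$ with scope $\{e\}$, joined by rungs. For each base vertex with edges $e_1,e_2,e_3$, take classes $K_1,K_2,K_3$ with scope $\{e_1,e_2,e_3\}$, pairwise joined by rungs. With indices modulo 3, join $K_jQ_{e_j}$ by rungs, and join $K_jP_{e_j}$ and $K_{j+1}Q_{e_j}$ by rails.

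The triangles lie on $K_jP_{e_j}Q_{e_j}$, on $K_jK_{j+1}Q_{e_j}$ and on $K_1K_2K_3$. Each has at most one rail. A closed labeling is determined by its values $y(e,\alpha)$, $\alpha\in\mathbb F_2$, on the pairs $P_eQ_e$. The remaining constraints are

$$\sum_{j=1}^3y(e_j,\alpha_j)=0\quad\text{whenever}\quad\alpha_1+\alpha_2+\alpha_3=\epsilon\,\mathbf 1_{v=v_0},$$

one family for each base vertex $v$.

Adding two constraints at a vertex shows that $y(e,0)+y(e,1)$ agrees on adjacent edges. It is therefore a constant $\theta$. The constraints become $\sum_{e\ni v}y(e,0)=\theta\epsilon\,\mathbf 1_{v=v_0}$. For $\epsilon=0$ the value of $\theta$ is free, while for $\epsilon=1$ summing over $v$ forces $\theta=0$.

The spaces of closed labelings thus differ in dimension by one. By Lemma C.2 and (F3), the SCBs of $\widehat Y_0\equiv_k\widehat Y_1$ contain different numbers of triangles.

Each graph has $O(k)$ vertices, and all degrees except that of the apex are bounded by a constant. Each therefore has $O(k)$ cycles of length at most five. By Lemma C.2 and (F3), every SCB is a subset of these cycles, so there are at most $2^{O(k)}$ SCBs. ∎
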